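\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tor}{\mathcal{T}}
\newcommand{\PG}{P_\Gamma}

\title{Topological data analysis with one clean qubit: completeness for torsion and black-box barriers for Betti numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The case for quantum advantage in topological data analysis (TDA) rests largely on the conjecture that estimating normalized Betti numbers of clique complexes is hard for DQC1, the class of one-clean-qubit computations. Existing DQC1-hardness theorems concern small Laplacian eigenvalues, which are not topological invariants. In this study, we prove completeness for a homotopy invariant: the size of the integral homology. Estimating its normalized logarithm to inverse-polynomial error is DQC1-complete for unweighted clique complexes that have an inverse-polynomial smallest Laplacian eigenvalue and are dense with respect to a given vertex colouring. We then show that black-box reductions cannot do the same for Betti numbers. Over any field, and with no gap or density promise, normalized Betti number estimates for complexes defined locally from a classical oracle cannot efficiently solve Forrelation. When matrices are supplied both as black-box gates and entry by entry, such estimates cannot efficiently solve a constant-query DQC1 problem. The conjecture for explicit circuits remains open.
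\end{abstract}

\section{Introduction}

Topological data analysis (TDA) describes a dataset through the homology of a simplicial complex built on it. Homology is useful because it depends only on the shape of the complex, and not on how the shape is triangulated. It is also expensive: a graph on $n$ vertices can have exponentially many cliques, and each clique is a simplex.

Lloyd, Garnerone and Zanardi~\cite{lgz} showed that a quantum computer can estimate a Betti number, divided by the number of simplices, without listing the simplices. Akhalwaya et al.~\cite{nisq} reorganized this computation around Chebyshev moments of the Laplacian, which gives the short circuits of their NISQ-TDA algorithm. Their claim of a speedup appeals to the conjecture that normalized Betti number estimation (BNE) is DQC1-hard for clique complexes.

What has been proved is hardness for a relaxation, in which small eigenvalues are counted together with zero eigenvalues. This was done for general Hamiltonians in~\cite{gcd}, for general chain complexes in~\cite{cc}, and recently for weighted and unweighted clique complexes in~\cite{lowe,hayakawa}. The relaxed count changes under subdivision, so it is not a topological quantity. Homology itself is known to be hard in other forms. Deciding whether it vanishes is QMA$_1$-hard~\cite{ck,kk}, and there are hardness results for detecting torsion~\cite{nbp,weso}. Quantum computers are not expected to solve those problems efficiently. Two questions therefore remain. Do the circuits of quantum TDA compute a \emph{topological invariant} that is DQC1-hard? And can the hardness proofs be pushed from small eigenvalues to zero eigenvalues?

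In this paper we answer the first question positively, and the second negatively for black-box proofs. Theorem~\ref{thm:complete} shows that the normalized logarithm of the order of the integral homology is DQC1-complete for unweighted clique complexes, under a gap promise and a density promise. It is computed from Chebyshev moments of the kind that NISQ-TDA measures. Theorem~\ref{thm:forr} shows that Betti number estimates cannot efficiently solve Forrelation, relative to a classical oracle. Theorem~\ref{thm:gate} extends this to a DQC1 problem whose input is a pair of matrices, given as gates and by their entries. The two barriers allow adaptive queries and complexes of any size, and they assume no spectral gap. They rest on a new second-order smoothness property of matrix rank.

The algorithmic half of Theorem~\ref{thm:complete} combines standard tools, and is close to the log-determinant algorithms of Thanos et al.~\cite{thanos}. DQC1-hardness is known for other spectral sums of general Hamiltonians~\cite{ehl}. Our contribution to Theorem~\ref{thm:complete} is hardness for the homology of a clique complex.

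\section{Preliminaries}\label{sec:prelim}

We first fix the computational model and the two estimation problems. Logarithms are natural.

{\bf One clean qubit:}
A DQC1 algorithm is a classical polynomial-time algorithm that may run quantum circuits on one pure qubit and polynomially many maximally mixed qubits, and measure the pure qubit~\cite{kl}. We use two facts from~\cite{sj}. First, $O(\log n)$ pure qubits give the same class. Second, estimating $2^{-w}\,\mathrm{Re}\,\tr\, U$ to inverse-polynomial additive error, for a $w$-qubit circuit $U$ of two-qubit gates, is DQC1-complete. Writing complex numbers as real $2\times2$ matrices adds one qubit and preserves this quantity. We may therefore assume that all gates are real orthogonal and act on three qubits.

{\bf Topological data analysis:}
The clique complex $\Gamma$ of a graph on $n$ vertices has a $k$-simplex for each clique of size $k+1$. We write $S_k$ for the set of $k$-simplices. We include the empty simplex, so homology is reduced. The Laplacian is $\Delta=\partial\partial^\top+\partial^\top\partial=\bigoplus_k\Delta_k$. Over any field the Betti numbers satisfy
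\begin{equation}\label{eq:betti}
\beta_k=|S_k|-\rank\,\partial_k-\rank\,\partial_{k+1},
\end{equation}
and over $\RR$ we have $\beta_k=\dim\ker\Delta_k$. BNE asks for $\beta_k/|S_k|$ to additive error $\eps$, where $0/0$ is read as $0$.

If $\Delta$ is invertible, every integral homology group $H_k=H_k(\Gamma;\ZZ)$ is finite. The \emph{torsion}
\[
\Tor(\Gamma)=\sum_k(-1)^k\log|H_k|
\]
is then a homotopy invariant. When only $H_d$ is nonzero, it equals $\pm\log|H_d|$.

{\bf Quantum TDA:}
Quantum TDA needs a spectral gap and an efficient way to draw simplices. For the second, suppose the vertices are partitioned into independent sets $V_i$, called colour classes. A clique has at most one vertex in each class, so it fits in $b=\sum_i\lceil\log_2(|V_i|+1)\rceil$ qubits. We call $|\Gamma|/2^b$ the \emph{density}. Singleton classes give the encoding of~\cite{nisq}, with one qubit per vertex. Our hard instances need larger classes.

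The problem of \emph{homology order estimation} (HOE) is the following. The input is an unweighted graph, its colour classes, and parameters $\eps,\delta,\zeta\in(0,1)$ whose reciprocals are written in unary. We are promised that $\Delta\succeq\delta I$ and that the density is at least $\zeta$. The task is to output $\chi$ such that, with probability at least $2/3$,
\[
\left|\chi-\frac{\Tor(\Gamma)}{|\Gamma|}\right|\le\eps .
\]

\section{Homology Order Estimation}

The algorithm has two components.

The first is the {\bf torsion formula}
\begin{equation}\label{eq:torsion}
\Tor(\Gamma)=-\frac12\sum_k(-1)^k\,k\,\tr\log\Delta_k ,
\end{equation}
which is classical (see~\cite{cheeger}). The individual terms depend on the triangulation, while their sum does not.

The second is a {\bf Chebyshev expansion} of the logarithm. Let $\PG$ project onto the strings that encode simplices, and let $P_k$ project onto those with $k+1$ occupied classes. Put $\tilde B=(\partial+\partial^\top)/n$ on the range of $\PG$ and $\tilde B=0$ elsewhere, so that $\Delta=n^2\tilde B^2$. We expand an approximation of $\log(n^2t^2)$ as $\sum_jc_jT_j(t)$, where $T_j$ is the Chebyshev polynomial of degree $j$.

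\begin{algorithm}[H]
\caption{Homology order estimation}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} A graph, its colour classes, and $\eps,\delta,\zeta$.
\STATE {\bfseries 1.} Estimate $\theta=2^{-b}\tr\,\PG$.
\STATE {\bfseries 2.} For each $k$ and $j$, estimate $\theta_{k,j}=2^{-b}\tr\big(P_k\PG T_j(\tilde B)\big)$.
\STATE {\bfseries Output:} $\chi=-\frac1{2\theta}\sum_{k,j}(-1)^k\,k\,c_j\,\theta_{k,j}$.
\end{algorithmic}
\end{algorithm}

{\bf Analyses:}
Our first result is proved in Appendices~\ref{app:construction} and~\ref{app:complete}.

\begin{theorem}\label{thm:complete}
HOE is DQC1-complete. More precisely:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} solves HOE with one clean qubit in time $\poly(n,1/\eps,1/\delta,1/\zeta)$.
\item[(b)] Normalized trace estimation reduces, in deterministic polynomial time, to a single instance of HOE that satisfies both promises. In this instance the integral homology vanishes in all degrees but one, say $d$, and $\log|H_d|\ge|\Gamma|/\poly(n)$. On these instances it is also DQC1-hard to approximate $\log|H_d|$ within a factor $1\pm1/\poly(n)$.
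\end{enumerate}
\end{theorem}

The reduction starts from a complete multipartite graph with large parts, whose top homology is a tensor product of lattices, as in~\cite{berry}. It imposes relations by filling cycles, as in~\cite{ck,kk}. Each of our gadgets is a single vertex, and no two gadgets are adjacent. This lets us compute the homology over $\ZZ$ exactly and bound the gap in every degree.

\section{Barriers for Betti Numbers}\label{sec:barrier}

The reduction of Theorem~\ref{thm:complete} may round the gates, because the logarithm of a well-conditioned determinant varies continuously. A rank does not. We now show that this obstructs every black-box reduction.

{\bf Betti queries:}
Let $x$ be a string of signs. A \emph{$q$-local complex} consists of a field and a finite list of potential cells. Each cell has a decision tree that reads at most $q$ coordinates of $x$ and outputs either ``absent'' or the boundary vector of the cell. The cells that are present must form a chain complex. There is no limit on the number of cells or on the cost of evaluating the trees. For example, if each edge of a graph is determined by $q_0$ queries, then the simplices of dimension at most $k+1$ form a $\binom{k+2}{2}q_0$-local complex.

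A \emph{Betti query} names a $q$-local complex and a degree $k$. It is answered by any number within $\eps$ of $\beta_k/|S_k|$. We say that a randomized algorithm \emph{solves} a problem if it is correct with probability at least $2/3$ on every promised input, for every assignment of valid answers to queries. For $\eps<1/2$, reading one coordinate of $x$ is a special case of a Betti query. So is evaluating any DNF of width $q$.

{\bf Classical oracles:}
Let $N$ be a power of two and let $H_N$ be the orthogonal Hadamard matrix. For $x=(x',x'')\in\{\pm1\}^{2N}$ put $\Phi(x)=x'^\top H_Nx''/N$. Forrelation~\cite{aar10} asks for the sign of $\Phi(x)$, given that $|\Phi(x)|\ge1/20$. A constant number of quantum queries suffices.

\begin{theorem}\label{thm:forr}
If $T$ adaptive Betti queries of locality $q$ and error $\eps$ solve Forrelation, then $Tq/\eps=\Omega(N^{1/4})$.
\end{theorem}

Thus BNE is not BQP-hard by any reduction that treats a classical oracle locally, even with no gap or density promise. Forrelation needs only $\log_2N+O(1)$ clean qubits. The same conclusion therefore holds for computation with $\omega(\log n)$ clean qubits.

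{\bf Black-box gates:}
For a real $M\times M$ matrix $A$ with $\|A\|<1$, where $M$ is a power of two, the standard block encoding is
\[
U_A=\begin{pmatrix}A&(I-AA^\top)^{1/2}\\(I-A^\top A)^{1/2}&-A^\top\end{pmatrix}.
\]
The \emph{trace problem} gives two such matrices $A_1,A_2$. It asks for the sign of $\frac1M\tr(A_1^\top H_MA_2H_M)$, given that this number has absolute value at least $1/400$.

We give the reduction two kinds of access. The decision tree of a cell may read $q$ entries of $A_1,A_2$ exactly. In addition, the coordinates of the boundary vector at a leaf may be arbitrary polynomials, with algebraic coefficients, in \emph{all} entries of $U_{A_1}$ and $U_{A_2}$. Betti numbers are taken over $\mathbb C$. In particular, the reduction may ask for the normalized kernel dimension of the Feynman--Kitaev Hamiltonian of any circuit made of algebraic gates and calls to the two black boxes.

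\begin{theorem}\label{thm:gate}
The trace problem is solved with one clean qubit and $O(1)$ controlled calls to $U_{A_1}^{-1}$ and $U_{A_2}$. If $T$ adaptive Betti queries of the kind just described solve it, then $Tq/\eps=\Omega(\sqrt M)$.
\end{theorem}

One normalized log-determinant does solve the trace problem, namely that of $I-\eta A_1^\top H_MA_2H_M$ for a small constant $\eta$. So determinants and ranks are separated within a single model.

The use of generic gates follows Aaronson's oracle separation of QMA from QMA$_1$~\cite{aar09}. Access to the entries defeats a continuity argument of that kind, since the reduction can branch on them, and this is where the smoothness of rank is needed. Grewal and Rudolph~\cite{gr} recently proved $\mathrm{QMA}=\mathrm{QMA}_1$ by using the arithmetic of a fixed gate set. Theorem~\ref{thm:gate} does not exclude arguments of this type. Their proof does relativize to classical oracles, which is the setting of Theorem~\ref{thm:forr}.

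\section{Conclusions}

The Laplacian moments measured in quantum TDA determine a homotopy invariant of clique complexes whose estimation is DQC1-complete, under gap and density promises. This invariant is the torsion. For Betti numbers, black-box reductions fail for BQP with classical oracles, and for DQC1 with gate oracles.

We have neither proved nor refuted the DQC1-hardness of BNE for explicit circuits. We have also not obtained a barrier for DQC1 with a purely classical oracle. That would need a different hard problem, because DQC1 itself cannot efficiently solve Forrelation~\cite{girish}. It would also be useful to know whether the torsion of complexes built from real data carries information that their Betti numbers miss.

\begin{thebibliography}{99}
\bibitem{aar09} S. Aaronson. On perfect completeness for QMA. \emph{Quantum Inf. Comput.}, 2009.
\bibitem{aar10} S. Aaronson. BQP and the polynomial hierarchy. \emph{STOC}, 2010.
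\bibitem{nisq} I. Y. Akhalwaya et al. Topological data analysis on noisy quantum computers. \emph{ICLR}, 2024. arXiv:2209.09371.
\bibitem{bs} N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. \emph{STOC}, 2021.
\bibitem{berry} D. W. Berry et al. Analyzing prospects for quantum advantage in topological data analysis. arXiv:2209.13581.
\bibitem{cc} C. Cade and P. M. Crichigno. Complexity of supersymmetric systems and the cohomology problem. \emph{Quantum}, 2024.
\bibitem{chlt} E. Chattopadhyay, P. Hatami, S. Lovett and A. Tal. Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates. \emph{ITCS}, 2019.
\bibitem{cheeger} J. Cheeger. Analytic torsion and the heat equation. \emph{Ann. of Math.}, 1979.
\bibitem{coja} A. Coja-Oghlan, A. Erg\"ur, P. Gao, S. Hetterich and M. Rolvien. The rank of sparse random matrices. \emph{SODA}, 2020.
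\bibitem{ck} M. Crichigno and T. Kohler. Clique homology is QMA1-hard. arXiv:2209.11793.
\bibitem{ehl} R. Edenhofer, A. Hasegawa and F. Le Gall. Dequantization and hardness of spectral sum estimation. Preprint, 2025.
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
\bibitem{girish} U. Girish. Fourier spectrum of noisy quantum algorithms. arXiv:2510.06385.
\bibitem{gr} S. Grewal and D. Rudolph. QMA has perfect completeness. arXiv:2609.13032.
\bibitem{gcd} C. Gyurik, C. Cade and V. Dunjko. Towards quantum advantage via topological data analysis. \emph{Quantum}, 2022.
\bibitem{hayakawa} R. Hayakawa. The complexity of unweighted clique homology and persistence. arXiv:2608.02726.
\bibitem{kk} R. King and T. Kohler. Gapped clique homology on weighted graphs is QMA$_1$-hard and contained in QMA. arXiv:2311.17234.
\bibitem{kl} E. Knill and R. Laflamme. Power of one bit of quantum information. \emph{Phys. Rev. Lett.}, 1998.
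\bibitem{lgz} S. Lloyd, S. Garnerone and P. Zanardi. Quantum algorithms for topological and geometric analysis of data. \emph{Nat. Commun.}, 2016.
\bibitem{lowe} D. Lowe, M. S. Kim, R. Bondesan and R. Hayakawa. Complexity of normalized persistence problems for topological data analysis and local Hamiltonians. arXiv:2607.03278.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{nbp} N. A. Nghiem, D. W. Berry and T. V. Phan. Quantum topological data analysis beyond Betti numbers: complexity hardness and an algorithm for torsion witness. arXiv:2609.28112.
\bibitem{rt} R. Raz and A. Tal. Oracle separation of BQP and PH. \emph{J. ACM}, 2022.
\bibitem{sj} P. W. Shor and S. P. Jordan. Estimating Jones polynomials is a complete problem for one clean qubit. \emph{Quantum Inf. Comput.}, 2008.
\bibitem{thanos} D. Thanos, C. Leditto, A. Weso{\l}owski, A.-I. Lefterovici and M. Yaghubi Rad. Quantum log-determinant methods for torsion-sensitive topological data analysis. arXiv:2609.40216.
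\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{weso} A. Weso{\l}owski. Torsion detection in clique complexes is conditionally QMA$_1$-hard. arXiv:2609.14110.
\bibitem{ybk} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields}, 1988.
\end{thebibliography}

\appendix

\section{Details of the construction}\label{app:construction}

Let $U=U_m\cdots U_1$ be a circuit of $m\ge2$ real orthogonal gates on $w\ge3$ qubits, where $U_t$ acts on the triple $I_t$. We wish to estimate $\mu=2^{-w}\tr\, U$ to error $\eps_0\le1$. Set $\eta=\eps_0/4$. In this appendix and the next, ``polynomial'' means polynomial in $m$, $w$ and $1/\eps_0$ whenever it refers to the reduction.

\subsection{An integer matrix}

Let $s$ be the least integer of the form $2^j-2$ with $s\ge w$. Replace each qubit by a \emph{data register} $\RR^s=\RR^2\otimes\RR^{s/2}$. On the registers $I_t$, put $W_t=U_t\otimes I$ for $t<m$ and $W_m=\eta\, U_m\otimes I$. Then $\tr(W_m\cdots W_1)=\eta\mu s^w$.

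The integral basis of cycles used below has Gram matrix $I+J$ in each data register, where $J$ is the all-ones matrix. Over $w$ registers this distorts lengths exponentially, so we compensate in advance. Let $S=(I+J)^{1/2}$, whose eigenvalues are $1$ and $\sqrt{s+1}$. Put $Q=\lceil10ms^6/\eta^2\rceil$. Let $Y_t$ be an integer matrix that is entrywise within $1$ of $Q\,(S^{-1})^{\otimes3}W_tS^{\otimes3}$. Then $\tilde W_t=Q^{-1}S^{\otimes3}Y_t(S^{-1})^{\otimes3}$ satisfies
\begin{equation}\label{eq:round}
\|\tilde W_t-W_t\|\le s^3(s+1)^{3/2}/Q\le\eta^2/(10m).
\end{equation}
With $t$ taken modulo $m$, define the integer matrix
\[
L=QI-\sum_{t=1}^m|t+1\rangle\langle t|\otimes Y_t .
\]
For a vector on the data registers and any further registers, write $|v|=\|(I\otimes S^{\otimes w})v\|_2$. We use the same notation for the induced operator norm.

\begin{lemma}\label{lem:L}
We have $|L^{-1}|\le4m$ and $\big|s^{-w}\log\det L-m\log Q+\eta\mu\big|\le\eta^2$.
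\end{lemma}

\begin{proof}
Conjugation by $I\otimes S^{\otimes w}$ turns $L$ into $Q(I-C)$, where $C=\sum_t|t+1\rangle\langle t|\otimes\tilde W_t$. By~\eqref{eq:round}, a product of at most $m$ factors $\tilde W_t$ differs from the corresponding product of the $W_t$ by at most $e^{\eta^2/10}-1\le\eta^2/9$. Hence $\|C^j\|\le2$ for $j<m$, and $\|C^m\|\le\eta+\eta^2/9\le1/2$. The first claim follows from $(I-C)^{-1}=(I+\dots+C^{m-1})(I-C^m)^{-1}$.

Next, $\det(I-C)=\det(I-\tilde W)$ with $\tilde W=\tilde W_m\cdots\tilde W_1$, and $\log\det(I-\tilde W)=-\sum_{j\ge1}\tr(\tilde W^j)/j$. After division by $s^w$, the first term is within $\eta^2/9$ of $-\eta\mu$. The other terms sum to at most $\|\tilde W\|^2/(2-2\|\tilde W\|)\le3\eta^2/4$ in absolute value.
\end{proof}

\subsection{The base complex and its gadgets}

Besides the data registers, which have alphabet $[s]$, we use a \emph{label register} with an alphabet $\Lambda$ chosen below and a \emph{slot register} with alphabet $\{1,2\}$. For each of these $w+2$ registers, let $V_i$ consist of its alphabet and one more vertex $*$. Join two vertices when they belong to different registers. Let $K$ be the resulting clique complex. Its dimension is $d=w+1$.

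We need two facts about the clique complex of any complete multipartite graph with parts $V_i$. Both follow because its chain complex is the tensor product of the summation maps $\ZZ^{V_i}\to\ZZ$.
\begin{itemize}
\item Its integral homology vanishes below the top degree. In the top degree it is the cycle lattice $Z_d$, the tensor product of the zero-sum sublattices of the $\ZZ^{V_i}$.
\item Its Laplacian is a sum of commuting operators with eigenvalues $0$ and $|V_i|$. So every real cycle below the top degree is the boundary of a chain of no larger norm.
\end{itemize}
In each register we use the basis $e_\sigma-e_*$, with $\sigma$ in the alphabet. This gives a basis $[\alpha,\beta,u]$ of $Z_d(K)$, with $\alpha\in\Lambda$, $\beta\in\{1,2\}$ and $u\in[s]^w$. We call its elements \emph{generators}.

A \emph{gadget} is one new vertex $c$. It has five active registers: the label, the slot and three data registers. It is joined to two chosen vertices in each active register, and to all vertices of the other registers. Gadgets are never joined to one another.

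The link $\Gamma_c$ of $c$ is again complete multipartite. Its cycle lattice has a basis indexed by the values $z\in[s]^{w-3}$ of the inactive registers. In an active register, the pair $\{\sigma,*\}$ contributes one basis vector, and the pair $\{\sigma,\sigma'\}$ contributes a difference of two. So a gadget can impose any one of the following relations, for all $z$ at once:
\begin{enumerate}
\item[(i)] $g=0$, for a generator $g$;
\item[(ii)] $g=g'$, for generators that differ in exactly one active register;
\item[(iii)] $[\alpha',1,u]=[\alpha,1,u]-[\alpha,2,u]+[\alpha',2,u]$, for $\alpha\ne\alpha'$.
\end{enumerate}

\subsection{Encoding the matrix}

The alphabet $\Lambda$ contains $1,\dots,m$ and the fresh labels introduced below. Each label belongs to one gate, and label $t$ belongs to gate $t$. Gadgets for gate $t$ have active data registers $I_t$, and we write $u=(y,z)$ with $y\in[s]^{I_t}$. The generators $[t,1,u]$ are \emph{primary}, and all others are \emph{auxiliary}.

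Fix $t$ and $y$. Column $(t,y,z)$ of $L$ is
\[
Q[t,1,y,z]-\sum_{y'}Y_t(y',y)\,[t+1,1,y',z].
\]
Write it as $\pm g_1\pm\dots\pm g_\ell$, with primary generators $g_j$ and the same pattern for every $z$. The entries of $Y_t$ have polynomial magnitude, so $\ell$ is polynomial. For $j=1,\dots,\ell$, take fresh labels $\alpha_j,\alpha'_j,\gamma_j$ and make the following definitions, with $u=(y,z)$.
\begin{enumerate}
\item Define $[\alpha_j,1,u]$ to be $[\alpha'_{j-1},1,u]$, or $0$ if $j=1$.
\item Starting from $g_j$, change the label to $\gamma_j$, then the slot to $2$, and then each active data value that differs from $y$, one at a time. Define each generator reached to equal the previous one. The last of them is $[\gamma_j,2,u]$.
\item If the sign of $g_j$ is positive, define $[\alpha'_j,2,u]=[\gamma_j,2,u]$ and $[\alpha_j,2,u]=0$. If it is negative, exchange the two right-hand sides.
\item Define $[\alpha'_j,1,u]$ by relation (iii) for $\alpha_j,\alpha'_j$.
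\end{enumerate}
Each definition is a relation of type (i), (ii) or (iii). Together they make $[\alpha'_j,1,u]$ the $j$th partial sum. We finish with the \emph{closing relation} $[\alpha'_\ell,1,u]=0$.

After doing this for all $(t,y)$, define every remaining auxiliary generator to be $0$. There is now exactly one gadget for each triple $(\alpha,\beta,y)$. It imposes a definition if the triple is auxiliary, and a closing relation if it is primary. So there are $n_c=2|\Lambda|s^3$ gadgets, and the graph has polynomial size. Let $\Gamma$ be its clique complex. The colour classes are the sets $V_i$ and the set of all gadgets.

\section{Theoretical Analyses: completeness}\label{app:complete}

\subsection{Homology and spectral gap}

No simplex contains two gadgets. A chain of $\Gamma$ is therefore a pair $(f,h)$, with $f$ a chain of $K$ and $h=(h_c)$ a family of chains of the links, one degree lower. The boundary is
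\begin{equation}\label{eq:cone}
\partial(f,h)=(\partial f+\iota h,\,-\partial h),\qquad \iota h=\sum_ch_c .
\end{equation}
Note that $\|\iota\|\le\sqrt{n_c}$. Let $R$ be the matrix of $\iota:\bigoplus_cZ_d(\Gamma_c)\to Z_d(K)$. It is square, and its columns, like its rows, are indexed by $(\alpha,\beta,u)$.

\begin{lemma}\label{lem:R}
The integer cokernels of $R$ and $L$ are isomorphic, and $|R^{-1}|$ is polynomial.
\end{lemma}

\begin{proof}
List the primary indices first and choose the signs of the columns suitably. Then
\[
R=\begin{pmatrix}0&E_1\\F&E_2\end{pmatrix},
\]
where $E_2$ is unitriangular in the order of the definitions. Eliminating the auxiliary generators turns the closing relations into the columns of $L$. That is, $-E_1E_2^{-1}F=L$. Since $E_2$ is unimodular, the cokernels agree. The solution of $R(p,v)=(f_1,f_2)$ is
\begin{equation}\label{eq:solve}
p=L^{-1}(f_1-E_1E_2^{-1}f_2),\qquad v=E_2^{-1}(f_2-Fp).
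\end{equation}
The matrix $E_2$ is block diagonal, with one block per gate. Each auxiliary generator is used in at most one definition besides its own, so $E_2^{-1}$ has entries in $\{0,\pm1\}$. Thus each of $E_1$, $F$ and $E_2^{-1}$ is a sum of $m$ terms $X\otimes I$. Here $X$ has entries in $\{0,\pm1\}$ and acts on five registers, so it has polynomial size. The factors $S$ on the inactive registers commute with such a term, which gives $|X\otimes I|\le(s+1)^{3/2}\|X\|$. The bound now follows from~\eqref{eq:solve} and Lemma~\ref{lem:L}.
\end{proof}

\begin{lemma}\label{lem:gap}
We have $H_k(\Gamma;\ZZ)=0$ for $k\ne d$ and $|H_d(\Gamma;\ZZ)|=\det L$. Moreover $\Delta\succeq\delta I$ for an inverse-polynomial $\delta$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:cone} describes the mapping cone of $\iota$. The homology of $K$ and of the links lies in degree $d$ only. The long exact sequence therefore gives $H_{d+1}=\ker R=0$, $H_d=\mathrm{coker}\,R$, and zero in all other degrees.

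For the gap, we first compare norms. A cycle of $K$ with coordinate vector $v$ has Euclidean norm at least $|v|$, because the Gram matrices of the label and slot registers dominate the identity. The basis of $Z_d(\Gamma_c)$ has Gram matrix $2^5(I+J)^{\otimes(w-3)}$. So an element of $\bigoplus_cZ_d(\Gamma_c)$ with coordinate vector $v$ has Euclidean norm at most $\sqrt{32}\,|v|$. Hence every real $d$-cycle $f$ of $K$ equals $\iota h$ for a family of cycles $h$ with $\|h\|\le\kappa_0\|f\|$, where $\kappa_0=\max(1,\sqrt{32}\,|R^{-1}|)$.

Now let $(f,h)$ be a real $k$-cycle of $\Gamma$ of norm $1$. Since $R$ is injective, $k\le d$. Then $h$ is a family of cycles below the top degree, so $h=\partial h'$ with $\|h'\|\le1$. Adding $\partial(0,h')$ to our cycle gives $(f',0)$, where $f'$ is a cycle of $K$ and $\|f'\|\le1+\sqrt{n_c}$. If $k<d$ we fill $f'$ inside $K$, and if $k=d$ we use the previous paragraph. In both cases $(f,h)$ is the boundary of a chain of norm at most $\kappa_1=1+\kappa_0(1+\sqrt{n_c})$. Thus all nonzero singular values of $\partial$ are at least $1/\kappa_1$. The real homology vanishes, so $\Delta\succeq\kappa_1^{-2}I$.
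\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:complete}(b)]
Counting cliques gives
\[
|\Gamma|=4(|\Lambda|+2)(s+2)^w+3^5n_c(s+2)^{w-3}.
\]
Since $s+2$ is a power of two, $2^b\le16(|\Lambda|+2)(n_c+1)(s+2)^w$. So the density is at least $1/(4n_c+4)$. Lemma~\ref{lem:gap} supplies the gap promise. Since $s\ge w$, we have $(1+2/s)^w\le e^2$, so the known ratio $\lambda=s^w/|\Gamma|$ is at least inverse polynomial. By Lemmas~\ref{lem:L} and~\ref{lem:gap},
\[
(-1)^d\,\frac{\Tor(\Gamma)}{|\Gamma|}=\frac{\log|H_d|}{|\Gamma|}=\lambda\,(m\log Q-\eta\mu+e_0),\qquad|e_0|\le\eta^2 .
\]
An estimate with error $\eps\le\lambda\eta^2$ therefore gives $\mu$ to within $2\eta<\eps_0$. The bracket lies between $1$ and $2m\log Q$. This proves the lower bound on $\log|H_d|$, and shows that relative error $\eta^2/(2m\log Q)$ also suffices. Finally $n\ge Q$, so all the polynomials above are bounded by polynomials in $n$.
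\end{proof}

\subsection{Error and complexity of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:complete}(a)]
We first recall why~\eqref{eq:torsion} holds. Let $v_k$ be the covolume of the lattice of integral $k$-cycles, and let $\pi_k$ be the product of the nonzero singular values of $\partial_k$. Projecting the integral $(k+1)$-chains orthogonally away from the cycles gives a lattice of covolume $1/v_{k+1}$. The map $\partial_{k+1}$ takes it bijectively onto the integral boundaries. Hence $|H_k|\,v_k=\pi_{k+1}/v_{k+1}$. The covolumes cancel in the alternating product, so $\Tor=\sum_k(-1)^k\log\pi_{k+1}$. Since $\det\Delta_k=\pi_k^2\pi_{k+1}^2$, this is~\eqref{eq:torsion}.

For a vertex $v$ in class $i$, let $B_v$ act on register $i$ as $|v\rangle\langle\emptyset|+|\emptyset\rangle\langle v|$, multiplied by $-1$ for each occupied earlier class. Then $\tilde B=\frac1n\sum_v\PG B_v\PG$. In particular $\|\tilde B\|\le1$, and on the range of $\PG$ the eigenvalues of $\tilde B^2$ lie in $[\delta/n^2,1]$. For $t^2$ in that interval, the polynomial
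\[
2\log n-\sum_{j=1}^{j_0}\frac{(1-t^2)^j}{j},\qquad j_0=\Big\lceil\frac{n^2}{\delta}\log\frac{4n^3}{\delta\eps}\Big\rceil,
\]
is within $\eps/(4n)$ of $\log(n^2t^2)$. Using it in~\eqref{eq:torsion} changes $\Tor/|\Gamma|$ by at most $\eps/8$. The polynomial is $O(\log(nj_0))$ on $[-1,1]$, and so are its Chebyshev coefficients $c_j$. Since $\theta\ge\zeta$, it is enough to estimate $\theta$ and each $\theta_{k,j}$ to inverse-polynomial error.

Each $B_v$ is the average of the two unitaries $B_v\pm(I-B_v^2)$. The projectors $\PG$ and $P_k$ are flagged by counting violated constraints or occupied classes, copying the outcome, and uncomputing the counter. So $\tilde B$ and $P_k\PG$ have block encodings with $O(\log n)$ clean ancillas. Alternating the encoding of $\tilde B$ and its inverse with reflections about the ancilla zero state gives a block encoding of $T_j(\tilde B)$ on the same ancillas~\cite{gslw}. A Hadamard test on $b$ maximally mixed qubits then estimates each moment with $O(\log n)$ clean qubits, and these can be reduced to one~\cite{sj}.
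\end{proof}

\section{Theoretical Analyses: barriers}\label{app:barrier}

\subsection{Rank under erasures}

A \emph{$q$-local rank function} is given by finitely many vectors over a field, each tagged with a conjunction of at most $q$ literals. Its value $r(x)$ is the dimension of the span of the \emph{active} vectors, those whose conjunctions hold at $x$. A \emph{rank query} asks for $r(x)$ to relative error $\eps$.

For a $q$-local complex, the three terms on the right of~\eqref{eq:betti} are $q$-local rank functions, with one vector for each leaf at which a cell is present. The two ranks sum to at most $|S_k|$. So three rank queries with error $\eps/3$ answer a Betti query with error $\eps$, and it is enough to study rank queries.

We extend $r$ to strings $y$ in which some coordinates are erased. A conjunction fails if it mentions an erased coordinate. Write $y^a$ for $y$ with coordinate $a$ erased, and put
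\[
D_af(y)=f(y^a)-f(y),\qquad d_a(y)=-D_ar(y)\ge0 .
\]
Sums over $a\ne b$ run over ordered pairs.

\begin{lemma}\label{lem:local}
For every $y$,
\[
\sum_ad_a(y)\le q\,r(y)\qquad\text{and}\qquad\sum_{a\ne b}\max(0,D_aD_br(y))\le q(q-1)\,r(y).
\]
\end{lemma}

\begin{proof}
Let $E(y)$ be the span of the active vectors, and choose a basis of it among them. Erasing $a$ deactivates only those basis vectors whose conjunctions mention $a$. This gives the first bound.

Let $w_{ab}$ count the basis vectors that mention both $a$ and $b$. Every other basis vector lies in $E(y^a)+E(y^b)$. Also $E(y^{ab})\subseteq E(y^a)\cap E(y^b)$. Therefore
\[
r(y^a)+r(y^b)\ge r(y)-w_{ab}+r(y^{ab}),
\]
which says that $D_aD_br(y)\le w_{ab}$. Each basis vector is counted by at most $q(q-1)$ ordered pairs.
\end{proof}

The negative second differences can be large at a given $y$, but they cannot stay large while coordinates are erased at random. Averaging over a random amount of noise in this way is inspired by the pinning lemmas of~\cite{montanari,coja}. Let $y_t$ be obtained from $y$ by erasing each coordinate independently with probability $1-e^{-t}$. Define
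\[
\mathcal I(y)=\frac1{r(y)}\sum_{a\ne b}|D_aD_br(y)|,
\]
with $\mathcal I(y)=0$ if $r(y)=0$.

\begin{lemma}\label{lem:average}
For every $y$ and $\tau>0$, we have $\frac1\tau\int_0^\tau\EE\,\mathcal I(y_t)\,dt\le2q^2+q/\tau$.
\end{lemma}

\begin{proof}
Put $u(y)=\sum_ad_a(y)/r(y)$, with $u(y)=0$ if $r(y)=0$. By Lemma~\ref{lem:local}, $0\le u\le q$. The erasure process has generator $\mathcal L=\sum_bD_b$.

Suppose $r(y)>0$. We have $r(y^b)\le r(y)$, and $d_a(y^b)=d_a(y)-D_aD_br(y)$ for $a\ne b$. Hence
\[
u(y^b)\ge\frac1{r(y)}\sum_{a:\,a\ne b}\big(d_a(y)-D_aD_br(y)\big).
\]
This also holds if $r(y^b)=0$, when both sides vanish. Subtracting $u(y)$ and summing over $b$ gives
\[
\mathcal Lu(y)\ge-u(y)-\frac1{r(y)}\sum_{a\ne b}D_aD_br(y).
\]
Now use $|z|=2\max(0,z)-z$ and Lemma~\ref{lem:local} to obtain $\mathcal I(y)\le2q^2+\mathcal Lu(y)$. This inequality is trivial if $r(y)=0$. Finally, $\int_0^\tau\EE\,\mathcal Lu(y_t)\,dt=\EE\,u(y_\tau)-u(y)\le q$.
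\end{proof}

\subsection{A smooth way to answer rank queries}

\begin{lemma}\label{lem:answer}
Let $r$ be $q$-local, $\eps\in(0,1)$ and $T\ge1$. There are distributions $p(y)$ on the nonnegative integers such that, for every $y$:
\begin{enumerate}
\item[(a)] a sample from $p(y)$ lies in $(1\pm\eps)r(y)$ with probability at least $1-1/(100T)$;
\item[(b)] $\sum_a\|D_ap(y)\|_1\le K_1=O(q/\eps)$;
\item[(c)] $\sum_{a\ne b}\|D_aD_bp(y)\|_1\le K_2=O(Tq^2/\eps^2)$.
\end{enumerate}
The implied constants are absolute.
\end{lemma}

\begin{proof}
Let $\xi$ have a fixed smooth density supported in $[-1/8,1/8]$. For real $\rho\ge0$, let $\kappa(\rho)$ be the law of $\rho e^{\eps\xi}$ rounded to the nearest integer. Differentiating the density of $\log\rho+\eps\xi$ shows that, for $\rho>0$ and an absolute constant $c$,
\begin{equation}\label{eq:kappa}
\|\kappa''(\rho)\|_1\le\frac{c}{(\eps\rho)^2},\qquad
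\|\kappa(\rho)-\kappa(\rho')\|_1\le\frac{c\,|\rho-\rho'|}{\eps\max(\rho,\rho')}\quad(\rho'\ge0).
\end{equation}
For the second inequality, integrate $\|\kappa'(\rho)\|_1=O(1/(\eps\rho))$ when $\rho$ and $\rho'$ are within a factor of two, and use the trivial bound $2$ otherwise.

Set $f(y)=\kappa(r(y))$ and $\tau=\eps/(400qT)$. Let $p(y)=\EE f(y_t)$, with $t$ uniform on $[0,\tau]$.

(a) Each vector of a fixed active basis is deactivated with probability at most $q\tau$. By Markov's inequality, $r(y_t)\ge(1-\eps/4)r(y)$ except with probability $4q\tau/\eps=1/(100T)$. In that case the relative error before rounding is at most $3\eps/8$. Since $r(y)$ is an integer, rounding at most doubles it.

(b) By~\eqref{eq:kappa} and Lemma~\ref{lem:local}, $\sum_a\|D_af(y)\|_1\le cq/\eps$ for every $y$. Erasures commute with one another, so $p$ obeys the same bound.

(c) Fix $y$ with $r=r(y)>0$, since otherwise all differences vanish. Call $a$ \emph{heavy} if $d_a>r/4$. There are at most $4q$ heavy coordinates. For each of them, the bound in (b) at $y$ and at $y^a$ gives $\sum_b\|D_aD_bf(y)\|_1\le2cq/\eps$.

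If neither $a$ nor $b$ is heavy, put $\rho=r-d_a-d_b\ge r/2$. Then $r(y^{ab})-\rho=D_aD_br(y)$, and
\[
D_aD_bf(y)=\big[\kappa(r(y^{ab}))-\kappa(\rho)\big]+\big[\kappa(\rho)-\kappa(r-d_a)-\kappa(r-d_b)+\kappa(r)\big].
\]
By~\eqref{eq:kappa}, the brackets have norms at most $2c|D_aD_br(y)|/(\eps r)$ and $4c\,d_ad_b/(\eps r)^2$. Summing over all pairs gives
\[
\sum_{a\ne b}\|D_aD_bf(y)\|_1=O\big(\mathcal I(y)/\eps+q^2/\eps^2\big).
\]
Averaging over $y_t$ and applying Lemma~\ref{lem:average} proves (c).
\end{proof}

Consider an algorithm that makes $T$ adaptive rank queries. We may assume that it never repeats a query. Answer each one by an independent sample from Lemma~\ref{lem:answer}, and let $\mathrm{acc}(y)$ be the acceptance probability.

On an unerased input, replacing the invalid answers by exact ones changes the run with probability at most $1/100$, and it yields a mixture of valid assignments of answers. So on every input where the algorithm succeeds with probability $2/3$ for all valid assignments, it succeeds with probability at least $2/3-1/100$ under our rule.

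\begin{proposition}\label{prop:smooth}
For every $y$, we have $\sum_{a\ne b}|D_aD_b\,\mathrm{acc}(y)|\le K=O\big((Tq/\eps)^2\big)$.
\end{proposition}

\begin{proof}
By averaging, we may fix the algorithm's coins. Let $\Pi_j(y)$ be the law of the first $j$ answers. The probability of a transcript of length $j+1$ is a product $FG$. Here $F$ is the probability of its prefix, and $G$ is the probability of the last answer to the query that this prefix determines. Writing superscripts for erasures, we have
\begin{align*}
D_a(FG)&=(D_aF)\,G^a+F\,D_aG,\\
D_aD_b(FG)&=(D_aD_bF)\,G^{ab}+(D_aF)(D_bG)^a+(D_bF)(D_aG)^b+F\,D_aD_bG .
\end{align*}
Take absolute values and sum, using Lemma~\ref{lem:answer} at $y$, $y^a$ and $y^b$. The first identity gives $\sum_a\|D_a\Pi_j\|_1\le jK_1$ by induction. The second shows that $\sum_{a\ne b}\|D_aD_b\Pi_j\|_1$ grows by at most $2jK_1^2+K_2$ from $j$ to $j+1$. After $T$ queries it is at most $T^2K_1^2+TK_2$.
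\end{proof}

\subsection{Lower bounds}

The step from second derivatives to Forrelation is due to Raz and Tal~\cite{rt} (see also~\cite{chlt}). We use Gaussian interpolation, as in~\cite{bs}.

Let $g'$ be a standard Gaussian vector in $\RR^N$ and put $g^\pm=(g',\pm H_Ng')$. Let $\mathcal D_\pm$ be the law of $x\in\{\pm1\}^{2N}$ whose coordinates, given $g^\pm$, are independent with means $\frac12\sin g^\pm_a$.

\begin{lemma}\label{lem:gauss}
Under $\mathcal D_\pm$, each of $x'$ and $x''$ is uniform, and $\pm\Phi(x)\ge1/20$ with probability $1-O(1/N)$. Moreover,
\[
\big|\EE_{\mathcal D_+}\mathrm{acc}-\EE_{\mathcal D_-}\mathrm{acc}\big|\le K/\sqrt N .
\]
\end{lemma}

\begin{proof}
Each half of $g^\pm$ is a standard Gaussian vector and the sine is odd. So each half of $x$ is uniform.

Standard Gaussians $X,Y$ with correlation $\rho$ satisfy $\EE\sin X\sin Y=e^{-1}\sinh\rho$. Since $\rho\sinh\rho\ge\rho^2$, we get $\pm\EE\,\Phi\ge1/(4e)>0.09$. Given $g'$, the variance of $N\Phi$ is $O(N)$, because the signs are independent and $H_N$ is orthogonal. Its conditional mean is an $O(\sqrt N)$-Lipschitz function of $g'$, which has variance $O(N)$ by the Gaussian Poincar\'e inequality. Chebyshev's inequality gives the first claim.

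Let $F(\nu)$ be the expectation of $\mathrm{acc}(x)$ over independent signs with means $\nu\in[-1/2,1/2]^{2N}$. For $a\ne b$,
\[
\partial_a\partial_bF(\nu)=\frac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,
\EE\big[D_aD_b\,\mathrm{acc}(x)\,\big|\,x_a=\sigma,\ x_b=\sigma'\big].
\]
Indeed, the three terms of $D_aD_b\,\mathrm{acc}$ that contain an erasure do not depend on both $\sigma$ and $\sigma'$, so they cancel in the sum. Each conditioning event has probability at least $1/16$. Proposition~\ref{prop:smooth} therefore gives $\sum_{a\ne b}|\partial_a\partial_bF|\le4K$. For $G(g)=F(\frac12\sin g)$ it follows that $\sum_{a\ne b}|\partial_a\partial_bG|\le K$.

Take $g^+$ and $g^-$ independent, with covariance matrices $\Sigma^\pm$. The interpolation formula~\cite[Section 7.2]{versh} states that
\[
\EE G(g^+)-\EE G(g^-)=\frac12\int_0^1\sum_{a,b}(\Sigma^+_{ab}-\Sigma^-_{ab})\,
\EE\,\partial_a\partial_bG\big(\sqrt t\,g^++\sqrt{1-t}\,g^-\big)\,dt .
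\]
The covariances agree on the diagonal and differ by at most $2/\sqrt N$ elsewhere. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forr}]
Replace each Betti query by three rank queries and answer them by our rule. If the algorithm solves Forrelation, its acceptance probabilities under $\mathcal D_+$ and $\mathcal D_-$ differ by at least $1/3-2/100-O(1/N)$. Lemma~\ref{lem:gauss} gives $K=\Omega(\sqrt N)$, and hence $Tq/\eps=\Omega(N^{1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
Give the two block encodings separate flag qubits. The circuit $U_{A_1}^{-1}H_MU_{A_2}H_M$ then block-encodes $A_1^\top H_MA_2H_M$. A Hadamard test with three clean qubits estimates its normalized trace to constant error in $O(1)$ runs. Passing to one clean qubit costs a constant factor~\cite{sj}.

For the lower bound, put $N=M^2$ and arrange $x',x''$ as $M\times M$ sign matrices $X_1,X_2$. Since $H_N=H_M\otimes H_M$, we have $\Phi(x)=M^{-2}\tr(X_1^\top H_MX_2H_M)$. Fix real matrices $\Omega_1,\Omega_2$ of norm at most $10^{-4}$ whose $2M^2$ entries are algebraically independent over $\mathbb Q$, and set
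\[
A_i=\frac{X_i}{4\sqrt M}+\Omega_i .
\]
A uniform sign matrix has norm at most $3\sqrt M$ with probability $1-o(1)$~\cite{ybk}. So under $\mathcal D_\pm$, with probability $1-o(1)$, we have $\|A_i\|<1$ and
\[
\pm\frac1M\tr(A_1^\top H_MA_2H_M)\ge\frac1{320}-2\cdot10^{-4}>\frac1{400}.
\]
Call such an $x$ \emph{good}.

For good $x$, the singular value decomposition gives $Z_i$ with $\|Z_i\|<1$ and $A_i=2Z_i(I+Z_i^\top Z_i)^{-1}$. It also gives
\[
(I-A_i^\top A_i)^{1/2}=(I-Z_i^\top Z_i)(I+Z_i^\top Z_i)^{-1},
\]
and the analogous formula for $(I-A_iA_i^\top)^{1/2}$. Thus $U_{A_i}$ is a rational function of $Z_i$, and this function does not depend on $x$. The entries of $A_1,A_2$ are algebraically independent, and they lie in the field generated by the equally many entries of $Z_1,Z_2$. So the latter are algebraically independent too.

Let $\mathbb F$ be the field of rational functions over $\overline{\mathbb Q}$ in two $M\times M$ matrices of indeterminates. For every good $x$, evaluation at $(Z_1,Z_2)$ is a field embedding $\mathbb F\to\mathbb C$, and so it preserves ranks. Regard the boundary vector at each leaf as a vector over $\mathbb F$. This vector does not depend on $x$. Each entry of $A_i$ is determined by one coordinate of $x$, so reaching the leaf is a conjunction of at most $q$ literals. On good inputs, the three terms of~\eqref{eq:betti} therefore coincide with $q$-local rank functions over $\mathbb F$.

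We obtain an algorithm with $3T$ rank queries that finds the sign on all good inputs. As in the proof of Theorem~\ref{thm:forr}, this forces $Tq/\eps=\Omega(N^{1/4})=\Omega(\sqrt M)$.
\end{proof}

\end{document}
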